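# Half-spaces and simplicial partitions in the isoperimetry of rotationally invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a rotationally invariant probability measure on $\mathbb R^n$, $n\ge2$, with density $\rho$, and let $\tau$ be the radial function vanishing at infinity with $\nabla\tau=-x\rho$. We prove that half-spaces minimize the $\tau$-weighted perimeter among sets of given measure whenever $\tau^{-1/(n-1)}$ is a convex function of $|x|^2$. This covers all densities $V(|x|^2)^{-n}$ with $V$ convex and contains the Gaussian and spherical isoperimetric inequalities. The exponent is optimal. For Cauchy measures of order $\alpha$, we also prove that simplicial partitions are optimal among partitions into $q$ sets of given measures, if $q\le n$ and $\alpha\ge n$, or if $q=n+1$ and $\alpha\ge n+\frac12$.

## 1. Gaussian isoperimetry and Pisier's rotation

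By the theorem of Sudakov and Tsirelson [ST] and Borell [Bo1], half-spaces have the least Gaussian perimeter among all sets of a given Gaussian measure. Pisier's argument [P], which moves a pair of Gaussian vectors along the circle
$$X(\theta)=X\cos\theta+Y\sin\theta,$$
recovers this theorem for sets of measure $\frac12$.

Bobkov and Volzone [BV] observed that the argument applies to any rotationally invariant pair $(X,Y)$ in $\mathbb R^n\times\mathbb R^n$. For example,
$$\mathbb E\,|f(X)-f(Y)|^2\le\frac{\pi^2}4\,\mathbb E\,\sigma^2(X)|\nabla f(X)|^2,\qquad \sigma^2(x)=\mathbb E\,(Y_1^2\mid X=x).$$
They call $\sigma^2$ the isotropic function. For Cauchy distributions they also derived a Cheeger-type inequality, in which perimeter and size are measured by two different Cauchy measures. One may ask whether the Gaussian theorem itself, with its extremal sets, extends to rotationally invariant measures.

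The rotation suggests the right notion of perimeter. Suppose that $\mathbb E|Y|^2<\infty$ and that $X$ has density $\rho$. For $f\in C_c^\infty(\mathbb R^n)$, the expectation $\mathbb E f(X(\theta))X_1'(\theta)$ does not depend on $\theta$. Differentiating at zero gives
$$\mathbb E\,X_1f(X)=\mathbb E\,\sigma^2(X)\,\partial_1f(X).$$
Thus $\sigma^2$ is a Stein kernel of $X$, and $\tau=\sigma^2\rho$ satisfies $\nabla\tau=-x\rho$. For a half-space $A$ it follows that
$$\int_{\partial A}\tau\,d\mathcal H^{n-1}=\Big|\int_Ax\,\rho(x)\,dx\Big|,\tag{1.1}$$
exactly as in the Gaussian case, where $\tau=\rho$. We show that, under a convexity condition, no set of the same measure does better.

## 2. Extension to rotationally invariant measures. Cauchy distributions

Let $n\ge2$, and let $X$ have a rotationally invariant distribution $\mu$ on $\mathbb R^n$ with density $\rho$. Radial functions will also be viewed as functions of $s=|x|^2/2$, and a prime on them denotes $d/ds$. Put
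$$\tau(s)=\int_s^\infty\rho(r)\,dr,\qquad \sigma^2=\tau/\rho .$$
For a Borel set $A$ of locally finite perimeter in $\{\tau>0\}$, with reduced boundary $\partial^*A$, define
$$P(A)=\int_{\partial^*A}\tau\,d\mathcal H^{n-1}.$$
For other sets put $P(A)=\infty$. Our assumption is that
$$\tau\ \text{is finite, and}\ \ \tau^{-1/(n-1)}:[0,\infty)\to(0,\infty]\ \ \text{is convex in } s.\tag{2.1}$$
For smooth positive $\rho$, this means that $(\sigma^2)'\le\frac1{n-1}$.

Condition (2.1) implies $\tau\le C(1+s)^{-(n-1)}$, so $\mathbb E|X|=(n-1)\int\tau|x|^{-1}dx$ is finite. Let $F$ be the distribution function of $X_1$. By (1.1), a half-space of measure $v$ has perimeter
$$I(v)=\int_v^1F^{-1}(p)\,dp .$$
This function is concave and symmetric about $\frac12$.

**Theorem 2.1.** *Under (2.1), every Borel set $A\subset\mathbb R^n$ satisfies*
$$P(A)\ge I(\mu(A)),\tag{2.2}$$
*with equality for half-spaces. Suppose moreover that $\rho$ is smooth and positive on $[0,\infty)$ and that $(\sigma^2)'<\frac1{n-1}$ everywhere. Then, for $0<\mu(A)<1$, equality holds only for half-spaces, up to null sets.*

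Here is a sufficient condition in terms of the density. It resembles Borell's description of convex measures, with $|x|^2$ in place of $x$.

**Corollary 2.2.** *Inequality (2.2) holds for every probability density of the form $V(|x|^2)^{-n}$, where $V:[0,\infty)\to(0,\infty]$ is convex.*

Examples are the uniform distributions on balls and on spherical shells, and the densities proportional to
$$e^{-|x|^p}\ \ (p\ge2),\qquad |x|^ae^{-|x|^2}\ \ (a\ge0),\qquad (1+|x|^p)^{-\alpha}\ \ (p\ge2,\ \alpha\ge n).$$
The densities proportional to $(1-|x|^2)^\gamma$ on the unit ball, $\gamma>-1$, satisfy (2.1) directly. They include the marginals of the uniform distribution on a sphere.

The theorem has the following functional form.

**Corollary 2.3.** *Assume (2.1), and let $f$ be bounded and locally Lipschitz. For any random variable $\xi$ with the law of $X_1$, however it is coupled with $X$,*
$$\mathbb E\,\xi f(X)\le\int\tau\,|\nabla f|\,dx .$$
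*Equality holds when $\xi=X_1$ and $f$ is a non-decreasing function of $x_1$. Moreover, if $m$ is a median of $f(X)$, then, with the best possible constant,*
$$\mathbb E|X_1|\cdot\mathbb E|f(X)-m|\le\int\tau\,|\nabla f|\,dx.$$

For the Cauchy measure $\mathfrak m_{n,\alpha}$ with $\alpha>\frac{n+1}2$, we write
$$w=1+|x|^2,\qquad\beta=\alpha-1,\qquad d=2\alpha-n .$$
Then $\rho$ is a multiple of $w^{-\alpha}$, and $\sigma^2=w/(2\beta)$. So $P$ is a multiple of the perimeter with density $w^{1-\alpha}$, and (2.1) holds exactly when $\alpha\ge n$. For $\alpha=n$, the stereographic projection turns (2.2) into Lévy's isoperimetric inequality on the sphere $S^n$.

The same family shows that the exponent in (2.1) is optimal. If $\frac{n+1}2<\alpha<n$, then $I(v)$ is of order $v^{1-1/d}$ as $v\to0$. Small balls centered at the origin have perimeter of order $v^{1-1/n}$, which is smaller because $d<n$. Hence convexity of $\tau^{-1/N}$ does not imply (2.2) for any $0<N<n-1$.

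For Cauchy measures we can also treat several sets. Let $\Omega=(\Omega_1,\dots,\Omega_q)$ be a Borel partition of $\mathbb R^n$, and put
$$\mu(\Omega)=(\mu(\Omega_i))_{i\le q},\qquad P(\Omega)=\frac12\sum_iP(\Omega_i).$$
Let $\xi_1,\dots,\xi_q$ be the vertices of a regular simplex with unit edges, and let $t\in\mathbb R^q$. The partition $S(t)$ with cells
$$S_i(t)=\big\{x:\ t_i-\langle x,\xi_i\rangle>t_j-\langle x,\xi_j\rangle\ \text{ for all } j\ne i\big\}$$
is called *simplicial*. Such partitions exist for $q\le n+1$, with any prescribed positive measures.

**Theorem 2.4.** *Let $\mu=\mathfrak m_{n,\alpha}$. Assume that either $2\le q\le n$ and $\alpha\ge n$, or $q=n+1$ and $\alpha\ge n+\frac12$. Then simplicial partitions minimize $P$ among all partitions into $q$ sets of given positive measures. If the inequality for $\alpha$ is strict, they are the only minimizers, up to null sets.*

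Sections 3 and 4 develop the variational argument common to both theorems, which are proved in Sections 5 and 6. Earlier work is discussed in Section 7.

## 3. Simplicial partitions and the isoperimetric deficit

In Sections 3 and 4, $\rho$ is smooth and positive, $\mathbb E|X|<\infty$, and $2\le q\le n+1$.

For a partition with $P(\Omega)<\infty$, let $\Sigma_{ij}=\partial^*\Omega_i\cap\partial^*\Omega_j$, and let $\nu_{ij}$ be the unit normal pointing from $\Omega_i$ to $\Omega_j$. Integrals over $\Sigma$ mean sums over $i<j$ of integrals over $\Sigma_{ij}$ with respect to $\mathcal H^{n-1}$. Thus $P(\Omega)=\int_\Sigma\tau$.

Put $\ell_{ij}=\int_{\Sigma_{ij}}\rho$. When these numbers are finite, define a symmetric operator on $\mathbb R^q_0=\{a\in\mathbb R^q:\sum a_i=0\}$ by
$$\langle L_\Omega a,a\rangle=\sum_{i<j}\ell_{ij}\,(a_i-a_j)^2 .$$
It is positive definite if all cells have positive measure. Indeed, if the sum vanishes, then $\sum a_i1_{\Omega_i}$ has zero gradient and is therefore constant.

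Suppose that $\nu_{ij}=\xi_i-\xi_j$ a.e. on each $\Sigma_{ij}$. By the divergence theorem, for any $t$,
$$P(\Omega)=-\sum_i\int_{\Omega_i}\langle x,\xi_i\rangle\,d\mu=\sum_i\int_{\Omega_i}\big(t_i-\langle x,\xi_i\rangle\big)\,d\mu-\langle t,\mu(\Omega)\rangle.\tag{3.1}$$
There is no contribution from infinity, since $\int\tau|x|^{-1}dx<\infty$.

For a probability vector $v$, define
$$\Phi(t)=\mathbb E\max_i\big(t_i-\langle X,\xi_i\rangle\big),\qquad I_q(v)=\inf_t\,\big[\Phi(t)-\langle t,v\rangle\big].$$
Differentiation gives $\nabla\Phi(t)=\mu(S(t))$. Changing $t_i$ moves the facets of $S_i(t)$ at unit speed, so the Hessian of $\Phi$ on $\mathbb R^q_0$ is $L=L_{S(t)}$. Also $\Phi(t)\ge\max_it_i$ by Jensen's inequality.

Hence, if all $v_i>0$, the infimum is attained at a unique $t\in\mathbb R^q_0$. Using (3.1), we obtain
$$\mu(S(t))=v,\qquad P(S(t))=I_q(v),\qquad\nabla I_q(v)=-t,\qquad\nabla^2I_q(v)=-L^{-1}.\tag{3.2}$$
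The function $I_q$ is upper semicontinuous and bounded above on the closed simpl of probability vectors. Letting $t_q\to-\infty$ shows that it equals $I_{q-1}$ on the face $v_q=0$, where $I_1=0$. Finally, $I_2(v,1-v)=I(v)$.

Consider the deficit
$$U(\Omega)=P(\Omega)-I_q(\mu(\Omega)).$$
By compactness of sets of locally bounded perimeter and lower semicontinuity, $U$ attains its minimum over all partitions into $q$ sets. This minimum is at most zero. A minimizer will be called *symmetric* if all its cells have positive measure and are invariant under the reflection in one hyperplane $e^\perp$, $|e|=1$.

**Lemma 3.1.** *Let $q\le n$. Suppose that every symmetric minimizer with at most $q$ cells is simplicial. Then $U\ge0$, and the only partitions with positive measures and $U=0$ are the simplicial ones.*

**Proof.** By induction on $q$, the deficit is non-negative when some cell is null. It therefore suffices to show that every minimizer $\Omega$ with positive measures is simplicial.

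Since $q-1\le n-1$, the Borsuk–Ulam theorem gives a hyperplane $e^\perp$ that bisects all the cells. Reflecting either half of $\Omega$ produces partitions $\Omega^\pm$ with the same measures as $\Omega$, and
$$P(\Omega^+)+P(\Omega^-)=2P(\Omega)-2\int_{\Sigma\cap e^\perp}\tau .$$
So both are symmetric minimizers, and the last integral vanishes. By assumption they are simplicial, and by symmetry they are cylinders in the direction $e$. Their traces on $e^\perp$ agree because the last integral vanishes. Hence $\Omega^+=\Omega^-=\Omega$. ∎

## 4. Variations of a symmetric minimizer

Fix a symmetric minimizer $\Omega$. Let $t$ and $L$ correspond to $v=\mu(\Omega)$ as in (3.2), and write $\kappa=\sigma^2$.

**Regularity.** The partition $\Omega$ minimizes $P$ for its measures, and $P$ is the perimeter associated with $\mu$ and the smooth metric $\kappa^{-2}dx^2$. We use the following regularity theorem for such partitions. After a modification on null sets:

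- The cells are open, and $\Sigma=\bigcup\partial\Omega_i$ agrees with $\bigcup\Sigma_{ij}$ up to an $\mathcal H^{n-1}$-null set. Locally uniformly, $\mathcal H^{n-1}(\Sigma\cap B(x,r))\le Cr^{n-1}$.
- There is a closed set $Z\subset\Sigma$, empty if $n=2$, which is a countable union of compact sets of finite $\mathcal H^{n-3}$-measure.
- Near each point of $\Sigma\setminus Z$, the partition is $C^\infty$-diffeomorphic either to two half-spaces, or to three planar sectors times $\mathbb R^{n-2}$. These pieces belong to distinct cells.

For $q=2$ there are no triple points, and the theorem is classical [Mo]. The general case rests on work of Almgren, Taylor, White, and Colombo, Edelen and Spolaor [CES]; see [MN2, Section 2]. These results are local, so completeness of the metric plays no role. We denote the manifold of triple points by $\Gamma$.

**Lemma 4.1.** *There are functions $\chi_k\in C_c^\infty(\mathbb R^n\setminus Z)$ with values in $[0,1]$, even with respect to $e^\perp$, such that $\chi_k\to1$ pointwise off $Z$ and*
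$$\int_\Sigma\tau\,(1+|x|^2)\,|\nabla\chi_k|^2\to0 .$$

**Proof.** Fix a smooth function $\psi$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Given finitely many cutoffs $\zeta_l$, their combination $\zeta=\psi((\sum\zeta_l^2)^{1/2})$ equals $1$ wherever some $\zeta_l$ does, and $|\nabla\zeta|^2\le C\sum|\nabla\zeta_l|^2$.

Let $K\subset Z$ be compact with $\mathcal H^{n-3}(K)<\infty$. Cover it by small balls with $\sum r_l^{n-3}\le C_K$, and combine their standard cutoffs. This gives a function equal to $1$ near $K$, supported in any prescribed neighborhood of $K$, with $\int_\Sigma|\nabla\zeta|^2\le C_K'$. Choose $N$ such functions, each supported where the preceding one equals $1$. Their gradients have disjoint supports, so their average has energy at most $C'_K/N$.

By compactness and one more combination, $Z\cap\overline{B(0,2R)}$ has a cutoff $\zeta$ with arbitrarily small energy, supported arbitrarily close to it. Multiply $1-\zeta$ by its reflection and by a radial cutoff between the radii $R$ and $2R$. The radial factor contributes at most $C\int_{\Sigma\setminus B(0,R)}\tau$, which tends to zero. ∎

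**First variation.** On $\Sigma_{ij}$ we write
$$\nu=\nu_{ij},\qquad t=t_i-t_j,\qquad h=\langle x,\nu\rangle,\qquad y=\langle x,e\rangle,\qquad u=\langle\nu,e\rangle .$$
Let $\mathrm{II}=\nabla\nu$ be the second fundamental form, and let $H$ be its trace. In the formulas below, derivatives of functions on $\Sigma$ are tangential.

Deform $\Omega$ by the flow of a smooth compactly supported field $W$. Let $Q(W)$ be the second derivative at time zero of $P+\sum t_i\,\mu(\Omega_i)$, and let $\delta\in\mathbb R^q_0$ be the first derivative of $\mu(\Omega)$. By (3.2), the minimality of $U$ gives
$$\int_\Sigma\big(\tau\operatorname{div}_\Sigma W-\rho\,\langle x-t\nu,W\rangle\big)=0,\tag{4.1}$$
$$Q(W)+\langle L^{-1}\delta,\delta\rangle\ge0 .\tag{4.2}$$
Here $\delta_i=\sum_j\int_{\Sigma_{ij}}\rho f$, with $f=\langle W,\nu\rangle$. In particular, $\delta=0$ when $f$ is odd with respect to $e^\perp$.

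By (4.1), the three sheets along $\Gamma$ meet at angles of $120^\circ$, and
$$\kappa H=h-t .\tag{4.3}$$
Applying (4.1) to radial truncations of $W=x$ shows that $\int_\Sigma\rho\,(1+|x|^2)<\infty$. Hence (4.1) extends to all smooth fields with bounded derivative.

**Second variation.** Under a normal displacement $f$, the function $\kappa H-h$ changes at the rate
$$Jf=-\kappa\Delta f+\langle x,\nabla f\rangle-bf,\qquad b=\kappa|\mathrm{II}|^2+1-\kappa'hH .$$
Note that $\rho Jf=-\operatorname{div}_\Sigma(\tau\nabla f)-\rho bf$.

Along $\Gamma$, orient the three normals $\nu_l$ cyclically, so that $\sum\nu_l=0$, and let $\eta_l$ be the outer conormals. If $W$ is supported away from $Z$, then
$$Q(W)=\int_\Sigma\big(\tau|\nabla f|^2-\rho bf^2\big)-\int_\Gamma\tau\sum_{l=1}^3\mathrm{II}_l(\eta_l,\eta_l)\,\langle W,\nu_l\rangle\langle W,\eta_l\rangle .\tag{4.4}$$

This is the usual formula (compare [HMRR]), and we recall its derivation. Along the flow, the first derivative equals
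$$\int_\Sigma\rho\,(\kappa H-h+t)f+\int_\Gamma\tau\,\Big\langle W,\sum\eta_l\Big\rangle .$$
Both $\kappa H-h+t$ and $\sum\eta_l$ vanish at time zero, so only they need to be differentiated. The first term gives $\int_\Sigma\rho fJf$.

For the second term, $\eta_l$ is obtained from $\nu_l$ by a right-angle rotation in the normal plane of $\Gamma$. Moreover, $\dot\nu=-\nabla f+\mathrm{II}\,W^T$, where $W^T$ is the part of $W$ tangent to the sheet. So this term gives
$$\int_\Gamma\tau\sum_lf_l\big(\partial_{\eta_l}f_l-\mathrm{II}_l(W^T,\eta_l)\big).$$
For $z$ tangent to $\Gamma$, the number $\mathrm{II}_l(z,\eta_l)$ does not depend on $l$, while $\sum f_l=0$. Integration by parts now yields (4.4).

We also need smooth fields $N^1,\dots,N^q$ on $\mathbb R^n\setminus Z$ such that
$$\langle N^m,\nu_{ij}\rangle=1_{\{i=m\}}-1_{\{j=m\}}\quad\text{on }\Sigma_{ij}.$$
By a partition of unity, it suffices to construct them near a point of $\Gamma$. The three prescribed values sum to zero, so some field attains them on $\Gamma$. After straightening the sheets, the error on one sheet vanishes on $\Gamma$. It is removed by a smooth multiple of the product of a linear form vanishing on the second sheet and a conormal vector of the third.

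**Lemma 4.2.** *If $\mathrm{II}=0$ on $\Sigma\setminus Z$, then $h=t$ and $L_\Omega\ge L$. Moreover, there are vectors $\xi_1',\dots,\xi_q'$ such that $\nu_{ij}=\xi_i'-\xi_j'$ a.e. on $\Sigma_{ij}$.*

**Proof.** The first claim follows from (4.3). Also $b=1$, and the integral over $\Gamma$ in (4.4) vanishes.

Let $a\in\mathbb R^q_0$ and $z\in\mathbb R^n$. Apply (4.2) to $W=\chi_k(\sum a_mN^m-z)$. The function $f=a_i-a_j-\langle z,\nu_{ij}\rangle$ is bounded and locally constant on each sheet. Letting $k\to\infty$, we get
$$\int_\Sigma\rho f^2\le\langle L^{-1}\delta,\delta\rangle,\qquad\delta=L_\Omega a-Mz,$$
where $(Mz)_i=\sum_j\int_{\Sigma_{ij}}\rho\,\langle z,\nu_{ij}\rangle$.

The choice $z=0$ gives $L_\Omega\le L_\Omega L^{-1}L_\Omega$, which is equivalent to $L_\Omega\ge L$. The choice $a=L_\Omega^{-1}Mz$ gives $f=0$ a.e. Since this $a$ is linear in $z$, it has the form $a_i=\langle z,\xi_i'\rangle$. ∎

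## 5. Half-spaces. Proof of Theorem 2.1

The main step is the following lemma.

**Lemma 5.1.** *Let $\rho$ be smooth and positive, with $\kappa'<\frac1{n-1}$. Then every symmetric minimizer with $q=2$ satisfies $\mathrm{II}=0$ on $\Sigma\setminus Z$.*

**Proof.** Put
$$D=|\mathrm{II}|^2-\kappa'H^2 .$$
Since $H^2\le(n-1)|\mathrm{II}|^2$, we have $D\ge0$, with equality only where $\mathrm{II}=0$.

We compute $J$ on three kinds of functions. A translation in the direction $e$ preserves $H$, changes $s$ at the rate $y$, and changes $h$ at the rate $u$. Hence
$$Ju=\kappa'yH-u .\tag{5.1}$$
Next, $\Delta y=-Hu$ and $\langle x,\nabla y\rangle=y-hu$. With (4.3), these give
$$Jy=-tu-y\,(\kappa|\mathrm{II}|^2-\kappa'hH).$$
Finally, rotations preserve $\kappa H-h$. So, for every $z\perp e$, the function $R_z=\langle y\nu-ux,z\rangle$ satisfies $JR_z=0$.

Combining these formulas and using (4.3) again, we find that
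$$\phi=y-tu+R_z\qquad\text{satisfies}\qquad J\phi=-\kappa\,yD\tag{5.2}$$
for every $z\perp e$.

The function $\phi$ is smooth and odd on $\Sigma\setminus Z$, so it vanishes where $y=0$. Define $g=\phi$ on the set $\{y\phi>0\}$, and $g=0$ elsewhere. Then $g$ is odd and locally Lipschitz, and $|g|\le C(1+|x|)$.

By (4.2) and (4.4), we have $\int_\Sigma(\tau|\nabla f|^2-\rho bf^2)\ge0$ for odd $f\in C_c^\infty(\Sigma\setminus Z)$. By approximation, this also holds for $f=\chi_kg$. Almost everywhere,
$$|\nabla(\chi_kg)|^2=g^2|\nabla\chi_k|^2+\langle\nabla\phi,\nabla(\chi_k^2g)\rangle,\qquad g^2=g\phi .$$
Integrating by parts and using (5.2), we obtain
$$0\le\int_\Sigma\tau g^2|\nabla\chi_k|^2+\int_\Sigma\rho\,\chi_k^2\,g\,J\phi=\int_\Sigma\tau g^2|\nabla\chi_k|^2-\int_\Sigma\tau\chi_k^2\,(y\phi)_+D .$$
By Lemma 4.1 and Fatou's lemma,
$$(y\phi)_+\,D=0\quad\text{on }\Sigma\setminus Z,\quad\text{for every } z\perp e.\tag{5.3}$$

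Suppose that $D>0$ and $y\ne0$ on a non-empty connected open subset of $\Sigma\setminus Z$. By (5.3), on this subset
$$y\,(y-tu)+y\,\langle y\nu-ux,z\rangle\le0\qquad\text{for all } z\perp e .$$
The vector $y\nu-ux$ is orthogonal to $e$, and $z$ is arbitrary, so this vector vanishes. Thus $x=h\nu$, and the subset lies on a sphere centered at the origin. There $u=y/h$ and $H=(n-1)/h$. By (4.3),
$$y\,(y-tu)=\frac{y^2(h-t)}h=\frac{(n-1)\,\kappa\,y^2}{|x|^2}>0,$$
which is a contradiction.

Hence $\mathrm{II}=0$ wherever $y\ne0$. At regular points with $y=0$, symmetry gives $u=0$, so $\nabla y\ne0$. The conclusion extends to these points by continuity. ∎

**Proof of Theorem 2.1.** First let $\rho$ be smooth and positive, with $\kappa'<\frac1{n-1}$. By Lemmas 5.1 and 4.2, a symmetric minimizer has a constant normal $\nu$, and $\langle x,\nu\rangle=t$ on its boundary. Its boundary therefore lies in a hyperplane, and its two cells are half-spaces. Lemma 3.1 gives (2.2) together with the equality cases.

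In general, put $G=\tau^{-1/(n-1)}$ and $s_*=\sup\{s:\tau(s)>0\}$. Then $G$ is convex and non-decreasing, and $G\to\infty$ as $s\uparrow s_*$. Choose $s_k\uparrow s_*$ with $G'(s_1+)>0$. Replace $G$ beyond $s_k$ by its right tangent line, mollify by averaging to the right on a scale $\varepsilon_k$, and add $\varepsilon_k(s+s^2)$.

If $\varepsilon_k\to0$ fast enough, the resulting smooth functions $G_k$ satisfy
$$G_k'>0,\qquad G_k''>0,\qquad G_k\ge c(1+s),\qquad G_k\to G\ \text{ pointwise}.$$
Put $\tau_k=G_k^{-(n-1)}$ and $\rho_k=-\tau_k'$. These functions satisfy the strict form of (2.1). Since the $\tau_k$ are monotone and $\tau$ is continuous and vanishes at infinity, $\tau_k\to\tau$ uniformly. By convexity, $\rho_k\to\rho$ a.e. on $[0,s_*)$.

Integration by parts and dominated convergence give
$$\int\rho_k\,dx\to1,\qquad\int|x|\rho_k\,dx\to\int|x|\rho\,dx .$$
For the first limit one uses $\int\rho_k\,dx=(n-2)\int\tau_k|x|^{-2}dx$ when $n\ge3$, and $\int\rho_k\,dx=2\pi\tau_k(0)$ when $n=2$. By Scheffé's lemma, $\int(1+|x|)|\rho_k-\rho|\,dx\to0$. After normalization, the quantile functions of the first coordinate therefore converge in $L^1(0,1)$. So the corresponding profiles converge uniformly to $I$.

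Let $P(A)<\infty$ and $r<\sqrt{2s_*}$. The set $A_r=A\cap B(0,r)$ has finite Euclidean perimeter. Applying the smooth case to it and passing to the limit, we get
$$I(\mu(A_r))\le P(A_r)\le P(A)+\int_{\partial B(0,r)}\tau .$$
The last term tends to zero as $r\uparrow\sqrt{2s_*}$, which proves (2.2). ∎

**Proof of Corollary 2.2.** We use the following case of Borell's theorem [Bo2]. If $p\ge0$ is a function on the plane such that $p^{-1/n}$ is convex, then $\big(\int p(s,r)\,dr\big)^{-1/(n-1)}$ is convex in $s$. Apply it to $p(s,r)=\rho(r)1_{\{r>s\ge0\}}$. The function $\tau$ is finite because integrability prevents $V$ from approaching zero. ∎

**Proof of Corollary 2.3.** By the coarea formula and (2.2),
$$\int\tau|\nabla f|\,dx\ge\int_{-\infty}^\infty I(\mu\{f>c\})\,dc .$$
For any event $B$, we have $\mathbb E\,\xi1_B\le I(\mathbb P(B))$. Integrating this over the level sets gives the first inequality. The equality case follows by integration by parts.

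By concavity, $I(v)\ge\mathbb E|X_1|\min(v,1-v)$, which gives the second inequality. Its constant is attained in the limit by the indicator of $\{x_1>0\}$. ∎

## 6. Partitions under Cauchy measures. Proof of Theorem 2.4

Now $\kappa=w/(2\beta)$ and $\kappa'=1/\beta$. For $q\ge3$, the truncation used in Lemma 5.1 is not compatible with the triple junctions. We use instead a sum of second variations in which the junction terms cancel. Write $[g]=\int_\Sigma\rho g$.

**Lemma 6.1.** *If $\alpha>n$, every symmetric minimizer satisfies $\mathrm{II}=0$ on $\Sigma\setminus Z$.*

**Proof.** The fields $\chi_kyN^m$ have odd normal components, so $Q\ge0$ on each of them. We add these inequalities over $m=1,\dots,q$.

At a triple point, three of the fields $N^m$ project onto the normal plane of $\Gamma$ as vectors of equal length at angles of $120^\circ$. The others project to zero. Hence $\sum_m\langle N^m,\nu_l\rangle\langle N^m,\eta_l\rangle=0$, and the integrals over $\Gamma$ cancel. On each interface, $\sum_m\langle N^m,\nu\rangle^2=2$.

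By (4.3), $H=2\beta(h-t)/w$, so $hH$ is bounded. Letting $k\to\infty$ and using Lemma 4.1 and Fatou's lemma, we get
$$\big[wy^2|\mathrm{II}|^2\big]\le\big[w(1-u^2)-2\beta y^2+2hHy^2\big].\tag{6.1}$$

Next, translate $\Omega$ in the direction $e$. By symmetry, the first derivative of the measures vanishes. The second derivative of $U$ is therefore $\int_\Sigma(\partial_e^2\tau+tu\,\partial_e\rho)$. Differentiation under the integral is justified because the derivatives of $\tau$ are bounded by multiples of $\tau$. Minimality gives
$$0\le\big[-2\beta+4\alpha\beta\,y\,(y-tu)/w\big].\tag{6.2}$$

Let $T$ be the sum of the integrands on the right of (6.1) and (6.2). By (4.1), we may add to $T$ any expression
$$\mathcal E(W)=w\operatorname{div}_\Sigma W-2\beta\langle x-t\nu,W\rangle$$
without changing $[T]$, provided that $W$ has bounded derivative. Direct computation gives
$$\begin{aligned}
\mathcal E(x)&=2\beta-(d-1)w+2\beta th,\\
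\mathcal E(ye)&=w(1-u^2)-2\beta y^2+2\beta tyu,\\
\mathcal E(y^2x/w)&=(1-d)y^2-2yuh+(2\alpha+2h^2+2\beta th)\,y^2/w .
\end{aligned}$$
Using $wH=2\beta(h-t)$, we obtain the pointwise identity
$$T+\mathcal E(x)+(d-2)\,\mathcal E(ye)-2\beta\,\mathcal E(y^2x/w)=w\big(2Hyu-(d-1)u^2\big)+2\beta t\,\langle Y,\nu\rangle,$$
where
$$Y=x+d\,ye-\frac{2\alpha y}w\,(e+yx).$$

The field $\rho Y$ is divergence-free. Indeed, the operator $\rho^{-1}\operatorname{div}(\rho\,\cdot)$ sends the fields $x$, $ye$ and $y(e+yx)/w$ respectively to
$$-d+\frac{2\alpha}w,\qquad1-\frac{2\alpha y^2}w,\qquad\frac{1-dy^2}w .$$
Since $|Y|\le C(1+|x|)$, the flux of $\rho Y$ through the boundary of every cell vanishes. As $t=t_i-t_j$ on $\Sigma_{ij}$, it follows that $[t\langle Y,\nu\rangle]=0$.

Adding (6.1) and (6.2) therefore gives
$$\Big[w\Big(|y\,\mathrm{II}-u\,\mathrm{Id}|^2+(d-n)\,u^2\Big)\Big]\le0,$$
where $\mathrm{Id}$ is the identity of the tangent space. Since $d>n$, we get $u=0$ and $y\,\mathrm{II}=0$. Then $|\nabla y|=1$, so $\mathrm{II}=0$ by continuity. ∎

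**Proof of Theorem 2.4.** First let $q\le n$ and $\alpha>n$, and let $\Omega$ be a symmetric minimizer. Lemmas 6.1 and 4.2 give $h=t$ and $L_\Omega\ge L$. The identity $[\mathcal E(x)]=0$ becomes
$$(d-1)\,P(\Omega)=\sum_{i<j}\ell_{ij}\big(1+(t_i-t_j)^2\big)=\tfrac12\operatorname{tr}L_\Omega+\langle L_\Omega t,t\rangle .\tag{6.3}$$

The same identity holds for $S(t)$, with $L$ in place of $L_\Omega$. To see this, differentiate
$$P(S(rt))=\Phi(rt)-r\langle t,\nabla\Phi(rt)\rangle$$
at $r=1$. The right side gives $-\langle Lt,t\rangle$. Since $S(rt)=rS(t)$, the left side gives the integral of $(n-1)\tau-|x|^2\rho$ over the interfaces of $S(t)$. It remains to substitute $|x|^2\rho=2\beta\tau-\rho$.

Thus $P(\Omega)\ge P(S(t))=I_q(v)$. Since $U(\Omega)\le0$, equality holds, and (6.3) forces $L_\Omega=L$. In particular, every interface has positive area. The vectors $\xi_i'$ of Lemma 4.2 are then the vertices of a regular simplex with unit edges, so we may take $\xi_i=\xi_i'$.

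Now (3.1) and the equality $P(\Omega)=\Phi(t)-\langle t,v\rangle$ show that
$$t_i-\langle x,\xi_i\rangle=\max_j\big(t_j-\langle x,\xi_j\rangle\big)\quad\text{a.e. on }\Omega_i.$$
Hence $\Omega$ is simplicial, and Lemma 3.1 completes this case.

For $q\le n$ and $\alpha=n$, fix a partition with finite perimeter and positive measures, and let $\alpha\downarrow n$. Its measures and its perimeter converge by dominated convergence. The functions $\Phi$ converge locally uniformly, and the bound $\Phi(t)\ge\max t_i$ keeps the minimizing points in (3.2) bounded. So the inequality $P\ge I_q$ passes to the limit.

Finally, let $q=n+1$. The measure $\mathfrak m_{n+1,\alpha+1/2}$ projects onto $\mathfrak m_{n,\alpha}$. Integrating its weight $\tau$ over the last coordinate gives the weight $\tau$ of $\mathfrak m_{n,\alpha}$, since both have gradient $-x\rho$ and vanish at infinity. Thus $\Omega$ and $\Omega\times\mathbb R$ have the same measures and the same perimeter. Since $\alpha+\frac12\ge n+1$, the cases already proved apply in dimension $n+1$. They include uniqueness when this inequality is strict. ∎

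## 7. Comparison with known results

For Cauchy and other convex measures, weighted Cheeger-type inequalities were obtained in [BL], [CGGR] and [BV]. They do not determine the isoperimetric profile. Ehrhard-type inequalities for Student and other radial measures were established recently in [HTW] and [BMZ]. Those results concern Minkowski combinations rather than the perimeter $P$.

Exact solutions for radial densities include the theorem of Boyer et al. [BBCLT] for $|x|^p$ and Chambers' log-convex density theorem [Ch]. In the latter, the hypothesis says that centered spheres are stable, and the conclusion is that they are optimal. Theorem 2.1 is a counterpart for half-spaces. On a centered sphere, (5.1) reads
$$Ju=\big((n-1)\kappa'-1\big)\,u .$$
So, for smooth positive densities, (2.1) says exactly that no centered sphere is strictly stable under translations. We do not claim that (2.1) is necessary for each individual measure.

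Several ingredients of the proofs come from earlier work. The second variation was applied to Gaussian isoperimetry by McGonagle and Ross [MR] and by Barchiesi, Brancolini and Julin [BBJ]. The function $y-tu$ has the form of a test function from the theory of capillary surfaces, see [WX]. Reflection arguments and nodal domains of rotational Jacobi fields are standard tools, see [HMRR]. The new points in Section 5 are the identity (5.2), which holds for every radial density with this choice of perimeter, and its use in (5.3).

The comparison with a model profile, the operator inequality of Lemma 4.2, and the summation over odd fields in (6.1) follow Milman and Neeman [MN1], [MN2], [MN3]. They proved the Gaussian multi-bubble theorem, and the spherical one for at most $\min(5,n)$ bubbles. At $\alpha=n$, the inequality at the end of Lemma 6.1 gives only spherical interfaces, as in [MN2]. For $\alpha>n$, the additional term $(d-n)u^2$ forces flat interfaces.

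The spherical multi-bubble conjecture has since been settled in recent preprints, see [W], [S1] and [S2]. When $d=2\alpha-n$ is an integer, the lifting at the end of Section 6 reduces the inequality in Theorem 2.4 to that result on $S^d$. The case $q=2$ then reduces to Lévy's theorem. For real $d\ge n+1$, one can similarly lift to a weighted hemisphere satisfying the curvature-dimension condition $CD(d-1,d)$, but this condition fails for $n<d<n+1$. The contribution of Theorem 2.4 is thus the non-integer orders, especially this last interval, together with a direct proof. The case $q=n+1$, $n<\alpha<n+\frac12$ is not settled here.
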